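\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\begin{document}
\title{How Far Can LPT Be Improved? Sorted Online Scheduling on Few Uniform Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sorted Online Scheduling on Few Uniform Processors}
\institute{}
\maketitle

\begin{abstract}
The longest processing time (LPT) algorithm reads tasks in non-increasing order of size and assigns each task before it reads the next. Its tight ratios on three, four, and five uniform processors are about 1.384, 1.433, and 1.459. We ask how small the ratio of a deterministic algorithm that works in this manner can be. For three processors, we prove that the answer is exactly the largest root of $3x^3-2x^2-4x+2$, which is about 1.2982. For four or more processors, we prove a lower bound of 1.3099. We also achieve the ratios $4/3$ on four processors and $1.38$ on five. To our knowledge, the best previous lower bound was the two-processor value, about 1.2808, and no algorithm of this kind was known to have a better ratio than LPT for arbitrary speeds.\\
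\textbf{Keywords:} Scheduling, LPT Algorithm, Semi-Online Algorithm, Lower Bound
\end{abstract}

\section{Introduction}

Sorting the tasks and then placing them one at a time is a standard approach to scheduling. We study its limits in the following setting:
\begin{itemize}
\item \textbf{Uniform processors:} There are $m$ processors with known speeds. A task of size $t$ takes time $t/s$ on a processor of speed $s$.
\item \textbf{Makespan:} Tasks are independent and cannot be preempted. The cost of a schedule is the time at which its last task finishes.
\item \textbf{Sorted arrivals:} Tasks arrive in non-increasing order of size. The number and the sizes of future tasks are unknown.
\item \textbf{Irrevocable decisions:} Each task is assigned deterministically when it arrives and is never moved.
\end{itemize}
We call an algorithm for this setting \emph{semi-online} (see \cite{epstein2018} for a survey of such models). Its \emph{competitive ratio} is the supremum, over all speeds and task sequences, of its makespan divided by the optimal makespan. Let $\gamma_m$ be the infimum of the competitive ratios of semi-online algorithms on $m$ processors.

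The longest processing time (LPT) algorithm assigns each task to a processor that would finish it first. It is semi-online, so its approximation ratio is an upper bound on $\gamma_m$. The difference between the two numbers is what can be gained by changing the assignment rule.

\subsection{Previous Works}

Let $\rho_m$ be the positive root of $2x^m-x^{m-1}-\dots-x-2$. Gonzalez, Ibarra, and Sahni \cite{gonzalez1977} proved that the ratio of LPT is at least $\rho_m$, and that it equals $\rho_2=(1+\sqrt{17})/4\approx1.2808$ for two processors. Mitsunobu, Suda, and Suppakitpaisarn \cite{mitsunobu2022} proved that it equals $\rho_m$ for $m=3,4,5$. For an unbounded number of processors, Kov\'acs \cite{kovacs2010} placed it between $1.54$ and $1.578$, improving on Dobson \cite{dobson1984} and Friesen \cite{friesen1987}.

Epstein and Favrholdt \cite{epstein2005} found the optimal semi-online ratio on two processors as a function of the ratio of the speeds. For some speeds, their algorithms beat LPT by treating the first few tasks differently. At the worst speeds, however, LPT is optimal, so $\gamma_2=\rho_2$.

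For identical processors, Seiden, Sgall, and Woeginger \cite{seiden2000} showed that LPT is optimal when $m=2$ and gave the lower bound $(1+\sqrt{37})/6\approx1.18$ for $m=3$. Cheng, Kellerer, and Kotov \cite{cheng2012} matched that bound and achieved $5/4$ for every $m$. For $m\ge3$ processors of arbitrary speeds, we know of no published lower bound on $\gamma_m$ above $\rho_2$, and of no upper bound better than the ratio of LPT.

\subsection{Our Contributions}

The results of \cite{epstein2005,mitsunobu2022} raise the question of whether $\gamma_m=\rho_m$ also holds for $m=3,4,5$. We show that it fails in all three cases, and we bound the possible improvement. Let $\theta\approx1.29816$ be the largest root of $3x^3-2x^2-4x+2$. Let $\eta\approx1.30991$ be the root of
\[
32x^5-48x^4+4x^3+10x^2-4x-3
\]
in the interval $(1.3099,1.31)$. We prove that
\[
\gamma_3=\theta,\qquad \eta\le\gamma_4\le 4/3,\qquad \eta\le\gamma_5\le1.38,
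\]
and that $\gamma_m\ge\eta$ for every $m\ge4$. In particular, $\gamma_2<\gamma_3<\gamma_4$, and our ratio on five processors is below that of LPT on three. We do not claim that the bounds for $m\ge4$ are tight. Table~\ref{tab} compares the values.

\begin{table}[ht]
\centering
\caption{Bounds on $\gamma_m$, rounded to four decimals.}\label{tab}
\begin{tabular}{c|c|c|c|c}
$m$ & Previous lower bound & New lower bound & New upper bound & LPT \cite{mitsunobu2022}\\ \hline
3 & 1.2808 & 1.2982 & 1.2982 & 1.3837\\
4 & 1.2808 & 1.3099 & 1.3333 & 1.4327\\
5 & 1.2808 & 1.3099 & 1.3800 & 1.4591
\end{tabular}
\end{table}

The proof has three steps:
\begin{enumerate}
\item Section 3 gives the lower bounds. One sequence of five tasks suffices for $m=3$. For $m=4$, we use an adaptive adversary with at most seven tasks.
\item Section 4 studies an instance on which our algorithm fails. It shows that the largest tasks of such an instance have an optimal schedule much shorter than the final one, which restricts the speeds.
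\item Section 5 excludes the remaining instances for $m=3,4,5$.
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

The speeds are $s_1\ge\dots\ge s_m>0$ and the task sizes are $t_1\ge\dots\ge t_n>0$. We write $OPT_j$ for the optimal makespan of tasks $1,\dots,j$. It is non-decreasing in $j$. The \emph{load} of a processor is the total size of its tasks, and its \emph{finishing time} is its load divided by its speed. When a letter such as $x$ or $y$ denotes a task, we use the same letter for its size in inequalities.

The input can end after any task. Hence an algorithm with ratio less than $c$ has the following property:
\begin{equation}\label{eq:prefix}
\text{after task $j$, every finishing time is less than } c\cdot OPT_j .
\end{equation}

\subsection{The Algorithm}

Let $c=\theta,\ 4/3,\ 1.38$ for $m=3,4,5$, respectively. A processor \emph{accepts} task $j$ if its finishing time after receiving the task would be at most $c\cdot OPT_j$. Our algorithm is as follows:
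\begin{enumerate}
\item Assign task 1 to processor 1.
\item For task $j\ge2$, let $p$ be the accepting processor with the largest index. If no processor accepts the task, the algorithm \emph{fails}.
\item Assign task $j$ to $p$, with one exception. If $m=4$, $j=2$, and $p=3$, assign it to processor 2 instead, unless
\begin{equation}\label{eq:G}
s_2>\frac56\, s_1 \quad\text{and}\quad \frac{t_1}{s_1}>\frac56\cdot\frac{t_2}{s_3}.
\end{equation}
\end{enumerate}
If the exception sends task 2 to processor 2, we call that task \emph{diverted}. Processor 2 accepts it, because it is empty and $s_2\ge s_3$. So, if the algorithm never fails, its ratio is at most $c$.

The idea of using the slowest processor on which a task fits comes from MULTIFIT on uniform processors \cite{friesen1983} and from the online algorithm of Aspnes et al.\ \cite{aspnes1997}.

\section{Lower Bounds for $3$ and More Processors}

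Our first instance follows the pattern of \cite{gonzalez1977}, in which the optimal schedule moves each of the first tasks to the next slower processor. We choose the speeds so that no algorithm can afford to make those moves in advance.

\begin{theorem}\label{thm:lb3}
$\gamma_3\ge\theta$.
\end{theorem}
\begin{proof}
Let $c=\theta$, $x=3c-2\approx1.894$, and $y=cx-1\approx1.459$. The equation for $\theta$ says that $y=x/c$. Take the speeds $3,x,y$ and the tasks $x,y,1,1,1$. Suppose that an algorithm has ratio less than $c$.

We have $OPT_2\le\max\{x/3,\,y/x\}=1/c$. By (\ref{eq:prefix}), all finishing times are less than 1 after task 2. Since $x+y>3$, task 1 is on processor 1 and task 2 is on processor 2.

The schedule $\{1,1,1\},\{x\},\{y\}$ shows that $OPT_5\le1$. We have $(x+2)/3=c$, $(y+1)/x=c$, and $2/y>c$. So the three processors can take at most one, zero, and one unit tasks, respectively. The third unit task has no place. \qed
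\end{proof}

For the rest of this section, let $c=\eta$ and $\lambda=c-1/2\approx0.8099$. Take the speeds
\[
s_1=\frac1{1-\lambda^2}\approx2.907,\quad s_2=\frac2\lambda\approx2.469,\quad s_3=2,\quad s_4=\frac{1+1/\lambda}{c}\approx1.706 .
\]
The first task has size $t_1=s_1-1=\lambda^2s_1$, so $OPT_1=\lambda^2$. We have $t_1/s_3>0.95$ and $c\lambda^2<0.86$. An algorithm with ratio less than $c$ must therefore put task 1 on processor 1 or 2. The next two lemmas exclude both choices.

\begin{lemma}\label{lem:lbA}
An algorithm that puts task 1 on processor 1 has ratio at least $c$.
\end{lemma}
\begin{proof}
Suppose that its ratio is less than $c$, and send $t_2=2\lambda$. Then $OPT_2=\lambda^2$. The task would finish after time $0.94$ on processor 1 or 4, so it goes to processor 2 or 3.

\emph{Case 1 (task 2 is on processor 2).} Send three tasks of size $u=\lambda s_1/2\approx1.177$. The schedule $\{u,u\},\{t_1\},\{t_2\},\{u\}$ has makespan $\lambda$. All finishing times must thus stay below $c\lambda\approx1.061$. However,
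\[
\frac{t_1+u}{s_1}=c\lambda,\qquad \frac{t_2+u}{s_2}>1.13,\qquad \frac{2u}{s_4}\ge\frac{2u}{s_3}>1.17 .
\]
So only two of the three tasks can be placed.

\emph{Case 2 (task 2 is on processor 3).} Send $t_3=t_4=1/\lambda\approx1.235$. Putting task $j$ on processor $j$ shows that $OPT_4<0.73<1/c$. All finishing times are therefore less than 1 after task 4. This forces one of the two new tasks onto processor 2 and the other onto processor 4.

Now send three unit tasks. The schedule $\{t_1,1\},\{t_3,t_4\},\{1,1\},\{t_2\}$ has makespan 1. On the other hand,
\[
\frac{t_1+2}{s_1}>1.34,\qquad \frac{1/\lambda+2}{s_2}=\frac{t_2+1}{s_3}=\frac{1/\lambda+1}{s_4}=c .
\]
Processors 1 and 2 can take at most one unit task each, and the others can take none. This is a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:lbB}
An algorithm that puts task 1 on processor 2 has ratio at least $c$.
\end{lemma}
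\begin{proof}
Change the units of size and time so that $t_1=2\lambda$ and all speeds are multiplied by $\lambda$. The speeds become $S,2,2\lambda,v$, where
\[
S=\frac{2(2c-1)}{(2c+1)(3-2c)}\approx2.354,\qquad v=\frac{2c+1}{2c}\approx1.382 .
\]
Let $z=2c\lambda-1=(2c+1)(c-1)\approx1.122$. The equation for $\eta$ can be written as
\[
(2c+1)^2(3-2c)(2c^2-2c+1)=8c^3(2c-1)(c-1),
\]
which is equivalent to
\begin{equation}\label{eq:eta}
(v+z)/S=c\,z/v .
\end{equation}

Suppose that the ratio is less than $c$, and send the five tasks $v,z,z,1,1$. The schedule $\{z,z\},\{1,1\},\{t_1\},\{v\}$ shows that $OPT_6\le1$. Since $(t_1+1)/2=c$, processor 2 takes none of the five tasks. Since $(z+2)/S>1.32$ and $2/v>1.44$, processor 1 takes at most two and processor 4 at most one. So processor 3 takes at least two. As $(z+1)/(2\lambda)=c$, it takes exactly the two unit tasks.

Hence either $v$ is on processor 4, or $v$ shares processor 1 with a task of size $z$. Putting task $j$ on processor $j$ shows that $OPT_2<0.7<1/c$ and $OPT_4\le z/v$. The first alternative violates (\ref{eq:prefix}) for $j=2$. By (\ref{eq:eta}), the second violates it for $j=4$. \qed
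\end{proof}

\begin{theorem}\label{thm:lb4}
$\gamma_m\ge\eta$ for every $m\ge4$.
\end{theorem}
\begin{proof}
For $m=4$, combine Lemmas \ref{lem:lbA} and \ref{lem:lbB}. For larger $m$, add processors so slow that giving one of them any task of the construction violates (\ref{eq:prefix}). \qed
\end{proof}

\section{Structure of a Failing Instance}

In this section and the next, $(m,c)$ is one of $(3,\theta)$, $(4,4/3)$, and $(5,1.38)$. Let $\delta=c-1$ and $h=2/c-1$. The three values of $h$ are about $0.5406$, $0.5$, and $0.4493$. In all three cases, $c-1/2>1/c$.

Suppose that the algorithm fails at task $n$. Scale the instance so that $t_n=1$ and $OPT_n=1$. Let $B_p$ be the set of tasks that the algorithm has put on processor $p$, and let $b_p$ be their total size. Since no processor accepts task $n$,
\begin{equation}\label{eq:block}
b_p>c\,s_p-1\qquad\text{for all } p .
\end{equation}
A processor is \emph{fast} if its speed is at least 2, and \emph{slow} otherwise. The fast processors are $1,\dots,f$. In a schedule of makespan at most 1, a slow processor holds at most one task.

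\subsection{Minimality and Domination}

We adapt the domination argument of \cite{coffman1978,friesen1987}, which is also used in \cite{mitsunobu2022}. Deleting a processor would change the values $OPT_j$ and hence the run of our algorithm. We therefore keep the instance and the run fixed, and minimize only the set of processors that we examine.

A set $P$ of processors is \emph{closed} if it contains all fast processors and the tasks in $\{n\}\cup\bigcup_{p\in P}B_p$ can be scheduled on $P$ with makespan at most 1. The set of all processors is closed. Fix a minimal closed set $P$ and such a schedule $A$. Let $A_p$ be the set of tasks on $p$ in $A$, let $a_p$ be their total size, and let
\[
W=\sum_{p\in P}a_p=1+\sum_{p\in P}b_p .
\]

\begin{lemma}\label{lem:dom}
Let $q\in P$ be slow. Then $B_q\neq\emptyset$, and $A_q$ consists of one task $y_q$. This task is strictly larger than every task in $B_r$, for each $r\in P$ with $r\ge q$.
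\end{lemma}
\begin{proof}
If $A_q$ were empty, $P\setminus\{q\}$ would be closed. So $A_q=\{y_q\}$ and $s_q\ge1$, and (\ref{eq:block}) gives $B_q\ne\emptyset$.

Suppose that some $x\in B_q$ has $x\ge y_q$. Delete the tasks of $B_q$ from $A$. If $y_q$ remains, move it to the place of $x$. This shows that $P\setminus\{q\}$ is closed, a contradiction.

Now suppose that $r>q$ and some $x\in B_r$ has $x\ge y_q$. Then $y_q\le x<y_r\le s_r\le s_q$, so we can exchange $y_q$ and $y_r$ in $A$. After the exchange, the previous argument removes $r$ from $P$. \qed
\end{proof}

A slow processor $q\in P$ is \emph{deficient} if $B_q$ consists of one task. We denote that task by $z_q$ and call $d_q=y_q-z_q>0$ the \emph{deficit} of $q$. From $y_q\le s_q<(z_q+1)/c$ we obtain
\begin{equation}\label{eq:def}
d_q<1-\delta s_q,\qquad d_q<\frac{1-\delta z_q}{c}\le h .
\end{equation}

Task $j$ is \emph{early} if $OPT_j<1/c$. The early tasks form a prefix of the input, and the algorithm finishes each of them before time 1.

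\begin{lemma}\label{lem:early}
\begin{enumerate}
\item[(a)] For a slow $q\in P$, the task $y_q$ is task 1 or is early, unless $q=3$ and $y_q$ is the diverted task.
\item[(b)] Let $p$ be fast, and let $w\in B_p$ be neither task 1, nor early, nor diverted. Then every processor $r>p$ with $s_r\ge w$ received a task before $w$. In particular, $z_q\ge w$ for every deficient $q$.
\item[(c)] If task 2 is diverted and is not early, then processor 4 is not a slow member of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:dom}, $y_q$ is not task $n$, the algorithm put it on a processor $p<q$, and $q$ was empty when it arrived. Let $j$ be its index. Apart from the stated exceptions, $q$ did not accept it. Hence $c\cdot OPT_j<y_q/s_q\le1$.

(b) An empty processor $r$ with $s_r\ge w$ would have accepted $w$. For a deficient $q$, part (a) shows that $y_q$ arrived before $w$, so $s_q\ge y_q\ge w$.

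(c) Processor 4 did not accept task 2, so $s_4<t_2$. By (a), $y_4$ could only be task 1, which does not fit. \qed
\end{proof}

\subsection{Counting Tasks and Sizes}

A task is \emph{large} if its size exceeds $2c-1$, and \emph{small} otherwise. Give large tasks weight 2 and small tasks weight 1, and let $\omega(X)$ be the total weight of a set $X$. Since task $n$ is small,
\begin{equation}\label{eq:count}
\sum_{p\in P}\bigl(|A_p|-|B_p|\bigr)=1,\qquad \sum_{p\in P}\bigl(\omega(A_p)-\omega(B_p)\bigr)=1 .
\end{equation}
We call $p$ \emph{lagging} if $|A_p|>|B_p|$, and \emph{short} if $\omega(A_p)>\omega(B_p)$. By (\ref{eq:count}), processors of both kinds exist. If the only positive term of a sum in (\ref{eq:count}) equals 1, all other terms of that sum are zero. We also use the following facts freely:
\begin{itemize}
\item A lagging processor is fast, so $f\ge1$.
\item A slow processor is short only if it is deficient, with $y_q$ large and $z_q$ small.
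\item A fast processor has $\omega(B_p)\ge2$, by (\ref{eq:block}).
\item $\omega(A_p)\ge3$ requires $s_p>2c$, and $\omega(A_p)\ge4$ requires $s_p>4c-2>3$.
\item If $\omega(A_p)=3$ and $s_p<3$, then $A_p$ has one large and one small task.
\end{itemize}

Draw an arc from a deficient $q$ to a deficient $r$ if $z_q$ and $y_r$ are the same task. By Lemma~\ref{lem:dom}, this implies $q<r$. The arcs split the deficient processors into disjoint maximal paths. The \emph{top} of a path is the task $y_q$ of its first processor, and the \emph{bottom} is the task $z_q$ of its last. The deficits along the path add up to the top minus the bottom, which is less than 1. For a path of two processors with bottom $z$, this total is less than
\begin{equation}\label{eq:two}
\frac{z+1+c}{c^2}-z\ \le\ \frac{2+c}{c^2}-1 .
\end{equation}
A \emph{chain} is a maximal path whose top was put on a fast processor by the algorithm. Let $\Delta$ be the total deficit of all chains. By (\ref{eq:def}), $\Delta\le(m-f)h$.

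The first bound below is the counterpart of Lemma 15 in \cite{mitsunobu2022}.

\begin{lemma}\label{lem:vol}
$W<(|P|-1)/\delta$ and $\delta\,(s_1+\dots+s_f)<f-1+\Delta$.
\end{lemma}
\begin{proof}
Summing (\ref{eq:block}) over $P$ gives $W-1>cW-|P|$, which is the first bound. For the second, (\ref{eq:block}) gives
\[
1+\sum_{p\le f}(\delta s_p-1)<1+\sum_{p\le f}(b_p-a_p)=\sum_{q\in P,\ q>f}(a_q-b_q).
\]
The top of a maximal path that is not a chain lies in $B_r$ for a slow $r\in P$ with $|B_r|\ge2$. For any such $r$, add to $a_r-b_r$ the deficits of all paths with top in $B_r$. The result is at most $a_r-|B_r|<0$. So the last sum is at most $\Delta$. \qed
\end{proof}

\begin{lemma}\label{lem:first}
Some processor is deficient, task 1 is early, and $|B_1|\ge2$. In particular, $\omega(B_1)\ge3$ if there is a large task.
\end{lemma}
\begin{proof}
Suppose that no processor is deficient. Then $\Delta=0$, and a short processor is fast, so $s_1>2c$. Let $\mu=(m-1)(1/\delta-2)$, which is at most $2.71$, $3$, and $2.53$ in the three cases. Lemma~\ref{lem:vol} gives $f\ge2$ and $s_1+s_2<\mu+2$. Hence $s_1<3$ and $s_2<7/3$. The short processor is therefore processor 1, and $A_1$ has one large and one small task. Then task 1 is large and is the only task in $B_1$. By (\ref{eq:block}), $t_1+1>s_1$ and $t_1>2c^2-1>7/3$. So task 1 has no place in $A$, a contradiction.

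Next, suppose that task 1 is not early, so that no task is early. By Lemma~\ref{lem:early}(a), there are two cases.

\emph{Case 1 ($P$ has one slow member $q$, and $y_q$ is task 1).} We have $s_1\le ct_1<2c$. So only $q$ is short, and $\omega(A_p)=2$ for all fast $p$. The small task $z_q$ thus shares a fast processor with another task in $A$. This gives $s_1\ge z_q+1>ct_1$, a contradiction.

\emph{Case 2 ($m=4$, and $y_3$ is the diverted task).} By Lemma~\ref{lem:early}(c), $P=\{1,2,3\}$, so $W<6$. Let $p\in\{1,2\}$ be lagging. If $|B_p|\ge2$, then $s_p\ge3$, $b_p>3$, and $W>6$. So $B_p$ consists of one large task. If $p=2$, then $t_1+t_2+b_3+1>5$, which leaves no room for a second task in $B_1$. Hence, for either value of $p$, task 1 is alone in $B_1$.

By (\ref{eq:block}), $t_1>\frac56s_1$ and $t_1+1>s_1$. So task 1 is alone on processor 1 or 2 in $A$. If it is on processor 2, then (\ref{eq:G}) holds, because $s_2\ge t_1$ and $t_2\le s_3$. This contradicts the diversion. If it is on processor 1, then $p=2$ and $A_2=B_3\cup\{n\}$. This gives $s_2\ge b_3+1>\frac43t_2$, while (\ref{eq:block}) gives $t_2>\frac56s_2$. Again we have a contradiction.

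So task 1 is early. Then $t_1<s_1/c<(c-1/2)s_1\le cs_1-1<b_1$, and $|B_1|\ge2$. \qed
\end{proof}

\begin{lemma}\label{lem:single}
Suppose that $p$ is fast and $B_p$ consists of one task $x$. Then $p\ge2$, $x$ is large, and $x>(c-1/2)s_p$. If task $j$ is early and $t_j\ge x$, then $j<p$. If in addition $j\ge2$, then $s_2>c(2c-1)$.
\end{lemma}
\begin{proof}
The first three claims follow from Lemma~\ref{lem:first} and (\ref{eq:block}). Lemma~\ref{lem:vol} gives
\[
\delta s_1<(f-1)(1-2\delta)+(m-f)h .
\]
We have $f\ge2$ and $1-2\delta<h$, so the right side is largest for $f=2$. This gives $s_1<3.17$, $4$, and $4.18$ in the three cases. In each case, $s_1<2c(2c-1)$.

Consider an optimal schedule of tasks $1,\dots,j$, whose makespan is less than $1/c$. Since $x>s_p/c$, it uses only processors $1,\dots,p-1$. Since $2x>s_1/c$, it puts at most one task on each. The remaining claims follow. \qed
\end{proof}

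\subsection{One or Two Fast Processors}

\begin{lemma}\label{lem:f1}
$f\ge2$.
\end{lemma}
\begin{proof}
Suppose that $f=1$. Processor 1 is lagging and $|B_1|\ge2$, so $s_1\ge3$. By Lemma~\ref{lem:vol}, $\Delta>\delta s_1\ge3\delta$. Let $k\ge1$ be the number of chains.

\emph{Case 1 ($k=1$).} Then $3\delta<\Delta<1$, so $m=3$ and $s_1<1/\delta$. Since $3\delta>h$, the chain consists of processors 2 and 3. Its top satisfies $y_2\ge\Delta+1>3c-2$. The task $y_3=z_2$ is not task 1, so it is early. Thus $y_2$ and $y_3$ can be scheduled with makespan less than $1/c$.

If both are on processor 1, they take time $(y_2+y_3)/s_1>(3c-1)\delta>0.86>1/c$. Otherwise one of them takes time at least
\[
\frac{z_2}{s_2}>c-\frac1{s_2}>c-\frac1{3c-2}=\frac1c ,
\]
where the last step is the equation for $\theta$. Both options are impossible.

\emph{Case 2 ($k\ge2$).} Let task $j$ be the top that arrived last, and let $y$ be its size. It lies in $B_1$ and $j\ge2$, so it is early. Take an optimal schedule of tasks $1,\dots,j$. A slow processor used by this schedule holds one task, and it would have accepted task $j$ if it had been empty. So the algorithm had already given it a task.

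It follows that the optimal schedule has at least as many of the tasks $1,\dots,j$ on processor 1 as the algorithm has, and hence at least $k$. Each of them has size at least $y$, and their total size is less than $s_1/c$. They include every top of size at least $2/c$.

If $m=3$, then $k=2$ and $2c\delta y<\delta s_1<\Delta<y-1+h$. This gives $y>2$, which is impossible.

If $m=4$, then $s_1<3\Delta$. For $k=3$, we have $\Delta<y-1+2h=y$ and $s_1>4y$, a contradiction. For $k=2$, (\ref{eq:def}) and (\ref{eq:two}) give $\Delta<1/2+7/8$. The two tops have total size at least $\Delta+2>3$, so the larger one exceeds $2/c$. Hence $\frac43(\Delta+2)<s_1<3\Delta$. This gives $\Delta>8/5$, a contradiction.

If $m=5$, a chain with top at least $2/c$ has deficit less than half of its top. Every other chain has deficit less than $h<1/2$. Hence $\Delta<s_1/(2c)<\delta s_1$, a contradiction. \qed
\end{proof}

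\begin{lemma}\label{lem:f2}
If $f=2$, then $|B_2|\ge2$, $s_1+s_2\ge6$, and $m=5$.
\end{lemma}
\begin{proof}
Suppose that $B_2$ consists of one task $x$. By Lemma~\ref{lem:single}, $x$ is large, and task 1 is the only early task of size at least $x$. If $x$ is diverted, then $P=\{1,2,3\}$ by Lemmas~\ref{lem:early}(c) and \ref{lem:first}. Then $W\ge t_1+x+3>6$, which contradicts Lemma~\ref{lem:vol}.

If $x$ is not diverted, Lemma~\ref{lem:early}(b) gives $y_q>z_q\ge x$ for every deficient $q$. So $y_q$ is task 1, and only one processor is deficient. As $z_q$ is large, no slow processor is short, and (\ref{eq:def}) gives $\Delta<3-2c$. Then $s_1+s_2<(4-2c)/\delta<4.71$. Hence $\omega(A_1)\le3\le\omega(B_1)$ and $\omega(A_2)\le2$. No processor is short, a contradiction. This proves $|B_2|\ge2$.

Now suppose that $s_1+s_2<6$, so that $s_1<4$ and $s_2<3$. Only processor 1 can be lagging, with $|A_1|=3$ and $|B_1|=2$. By (\ref{eq:count}), $|A_2|=|B_2|=2$ and all slow members of $P$ are deficient. If $m=3$, then $W>(3c-1)+2+1+1>6.8>2/\delta$, a contradiction.

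If $m\ge4$, then $b_1>cs_1-1\ge s_1$, so the second task $w$ of $B_1$ is not early. By Lemma~\ref{lem:early}(b), all $z_q$ are at least $w$. In particular $w<2\le s_2$, so the first task of $B_2$ is also at least $w$. Thus at most two tasks of $A$ are smaller than $w$, and $s_1\ge w+2$. It follows that
\[
t_1>c(w+2)-1-w\ge3c-2\ge2 .
\]
So task 1 is in neither $A_1$ nor $A_2$, and it does not fit on a slow processor. This contradiction proves $s_1+s_2\ge6$.

Finally, Lemma~\ref{lem:vol} gives $s_1+s_2<(1+(m-2)h)/\delta$. For $m\le4$, this bound is at most 6. \qed
\end{proof}

\section{Competitive Ratios for $3,4,5$ Processors}

We keep the notation of Section 4. Its lemmas already settle three processors.

\begin{theorem}
The algorithm never fails when $m=3$. Hence $\gamma_3=\theta$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:f1} and \ref{lem:f2} give $f=3$, while Lemma~\ref{lem:first} requires a slow processor. So there is no failing instance. Theorem~\ref{thm:lb3} gives the matching lower bound. \qed
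\end{proof}

\begin{theorem}
The algorithm never fails when $m=4$. Hence $\eta\le\gamma_4\le4/3$.
\end{theorem}
\begin{proof}
In a failing instance, $f=3$ and processor 4 is deficient. Lemma~\ref{lem:vol} gives $W<9$ and
\[
s_1+s_2+s_3<6+3d_4<15/2 .
\]
In particular, $s_2<11/4$ and $s_3<5/2$. If $|B_2|,|B_3|\ge2$, then processor 1 is lagging, $b_1>3$, and $W>3+2+2+1+1=9$. So $B_2$ or $B_3$ consists of one large task. Tasks 1 and 2 are therefore large, and $\omega(B_1)\ge3$.

We claim that $z_4$ is small and that a task alone in $B_2$ or $B_3$ is early. If $y_4$ is small, it is early by Lemma~\ref{lem:early}(a). Then all large tasks are early, and the claim holds. If $y_4$ is large, then $d_4<4/9$ and $s_1+s_2+s_3<22/3$. Hence $s_1<10/3$ and $s_2<8/3$, and only processor 4 can be short. So $z_4$ is small, and the claim follows from Lemma~\ref{lem:early}(b) and (c).

By the claim and Lemma~\ref{lem:single}, task 2 is alone in $B_3$, $|B_2|\ge2$, and $s_2>20/9$. As task 2 was not diverted, (\ref{eq:G}) holds. Together with $t_2>\frac56s_3$, it gives
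\begin{equation}\label{eq:four}
s_2>\tfrac56\,s_1,\qquad t_1>\tfrac{25}{36}\,s_1 .
\end{equation}
Consequently, if $s_1<3$, then $t_1+1>s_1$ and task 1 is alone on its processor in $A$.

\emph{Case 1 ($y_4$ is small).} We have $s_1<15/2-20/9-2<10/3$. So only processor 2 can be short, which gives $s_2>8/3$ and $s_1<3$. By (\ref{eq:count}), $\omega(A_1)=\omega(B_1)=\omega(A_2)=3$ and $\omega(B_2)=2$. The sets $B_p$ thus contain exactly two large tasks. However, $A_1$ and $A_2$ each contain a large task other than task 1. This is a contradiction.

\emph{Case 2 ($y_4$ is large).} Only processor 4 is short. So $\omega(A_1)=\omega(B_1)=3$, and $\omega(A_p)=\omega(B_p)=2$ for $p=2,3$. Again, tasks 1 and 2 are the only large tasks. From $s_1+s_2<16/3$ and (\ref{eq:four}), we get $s_1<3$. Hence task 2 is in $A_1$, $s_1>8/3$, and $y_4$ is task 1.

By (\ref{eq:four}), $t_1>50/27$, so $z_4>\frac43t_1-1>4/3$. Then $z_4+t_2>3$, and $z_4\notin A_1$. The task $z_4$ therefore shares processor 2 or 3 with another task in $A$. This gives $s_2\ge z_4+1>\frac43t_1$ and $b_2>\frac{16}9t_1-1$. Finally,
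\[
W\ge(t_1+1)+b_2+t_2+z_4+1>\tfrac{37}9\,t_1+\tfrac53>9,
\]
a contradiction. The lower bound is Theorem~\ref{thm:lb4}. \qed
\end{proof}

For five processors, $c=1.38$ and $\delta=0.38$. Large tasks exceed $1.76$, and $c(2c-1)=2.4288$. A deficit is less than $0.4493$, a path of two processors has total deficit less than $0.7749$, and $W<10.527$. By Lemmas~\ref{lem:first} and \ref{lem:f1}, $f\in\{2,3,4\}$. We exclude these values in turn.

\begin{lemma}\label{lem:52}
If $m=5$, then $f\ne2$.
\end{lemma}
\begin{proof}
Suppose that $f=2$. Lemmas~\ref{lem:vol} and \ref{lem:f2} give $6\le s_1+s_2<6.18$ and $\Delta>1.28$. One or two chains have total deficit less than $1.23$. So there are three chains, each with one processor and with deficit above $0.381$. By (\ref{eq:def}), each top is less than $1.63$.

Let $p$ be lagging, and let $k=|B_p|$. Since $k+1\le s_p<4.18$, we have $k\in\{2,3\}$. As $b_p>s_p$, the last task $w$ of $B_p$ is not early, and it is not a top. Lemma~\ref{lem:early}(b) and (\ref{eq:def}) give $1.28<3(1-\delta w)/c$, so $w<1.09$.

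If $|B_1|+|B_2|=4$, these four tasks are $w$ and the three tops. Otherwise $A_1\cup A_2$ has at least six tasks, each less than $1.18$, and all other tasks are tops. In both cases, every task in $B_p$ is less than $1.63$. Hence
\[
b_p<1.63(k-1)+1.09<c(k+1)-1,
\]
which contradicts (\ref{eq:block}). \qed
\end{proof}

\begin{lemma}\label{lem:53}
If $m=5$, then $f\ne3$.
\end{lemma}
\begin{proof}
Suppose that $f=3$. Lemma~\ref{lem:vol} gives $s_1+s_2+s_3<7.628$, so $s_1<4$ and $s_2<3$.

\emph{Case 1 ($|B_2|,|B_3|\ge2$).} Only processor 1 is lagging, with $|A_1|=3$ and $|B_1|=2$. By (\ref{eq:count}), $|A_2|=|A_3|=2$. Since $s_1\ge3$, we have $\Delta>0.66$, so both slow processors are deficient. The second task $w$ of $B_1$ is not early. By Lemma~\ref{lem:early}(b), $w\le z_4,z_5<2$, and the first tasks of $B_2$ and $B_3$ are at least $w$. Hence $W>3.14+4w+3$, which gives $w<1.1$. Then $t_1>3.14-w>2$, and task 1 has no place in $A$.

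\emph{Case 2 (some task $x$ is alone in $B_2$ or $B_3$).} Suppose that $x$ is not early. Then every deficient $q$ has a large $z_q$ and $d_q<0.24$. Lemma~\ref{lem:vol} gives $s_1<2.53$, and no processor is short. So every such $x$ is early. By Lemma~\ref{lem:single}, task 2 is alone in $B_3$ and $s_2>2.4288$. Hence $s_1<3.2$ and $\Delta>0.6$, and both slow processors are deficient.

We have $b_1>2.76$, $b_2>2.35$, and $b_3>1.76$. The bound on $W$ gives $z_4+z_5<2.66$. A deficient processor $q$ with $s_q>1.76$ has $z_q>1.42$. So $s_5\le1.76$, and $y_5$ is small.

If $s_1\le2.76$, then $\omega(A_1)<\omega(B_1)$ and only processor 4 can be short. This contradicts (\ref{eq:count}). So $s_1>2.76$, and Lemma~\ref{lem:vol} gives $d_4+d_5\ge\Delta>0.73$. In particular, $d_5>0.28$.

We claim that $t_4\le z_5$. Otherwise processor 5 was empty when task 4 arrived and did not accept it. In any schedule of the first four tasks, two of them share a processor or one is on a slow processor. So $OPT_4\ge t_4/\max\{s_1/2,\,s_4\}$, and
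\[
\max\{s_1/2,\,s_4\}>c\,s_5\ge c(1+d_5)>1.76 .
\]
Since $s_1<3.2$, we get $s_4>c(1+d_5)$. Then (\ref{eq:def}) gives $d_4+d_5<(1-\delta c)(1+d_5)<0.69$. This contradiction proves the claim.

Thus only tasks 1, 2, and 3 can be larger than $z_5$. By Lemma~\ref{lem:dom}, $y_4$ and $y_5$ are among them. As $y_5$ is small, it is task 3, and $y_4$ is large. Hence $z_4>1.42$ and $z_5<1.24$. So $z_4$ is also one of the first three tasks, and it must be task 3. Processors 4 and 5 then form a path, and (\ref{eq:two}) gives $z_5<1.1$.

All tasks in $B_2$ are therefore less than $1.1$. Since $b_2>2.35$, there are at least three of them. Then $W>2.76+3+1.76+1.42+1+1>10.9$, a contradiction. \qed
\end{proof}

\begin{theorem}
The algorithm never fails when $m=5$. Hence $\eta\le\gamma_5\le1.38$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:52} and \ref{lem:53}, a failing instance has $f=4$. Lemma~\ref{lem:vol} gives $s_1+\dots+s_4<9.08$, so $s_1<3.08$ and $s_2<2.54$. If $|B_p|\ge2$ for all fast $p$, then processor 1 is lagging and $W>3.14+6+1+1$, which is too large. So some large task $x$ is alone in $B_p$ for a fast $p$, and $\omega(B_1)\ge3$.

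Now only processor 5 can be short, so $z_5$ is small. By (\ref{eq:count}), $\omega(A_1)=3$, and hence $s_1>2.76$. By Lemma~\ref{lem:early}(b), $x$ is early, so Lemma~\ref{lem:single} gives $s_2>2.42$. Then $s_1+\dots+s_4>9.18$, a contradiction. The lower bound is Theorem~\ref{thm:lb4}. \qed
\end{proof}

\begin{remark}
The algorithm does not need to solve large scheduling instances. Summing (\ref{eq:block}) over all processors shows that a failure at task $n$ requires $n<(m-1)/\delta<11$, however the earlier tasks were placed. From task 11 on, the processor that would finish the task first therefore always accepts it, and we may switch to the LPT rule. This version has the same guarantees and uses a constant number of arithmetic operations per task.
\end{remark}

\section{Conclusion}

LPT has the best overall ratio among semi-online algorithms on two uniform processors, but not on three, four, or five. On three processors, its ratio $\rho_3\approx1.3837$ can be lowered to $\theta\approx1.2982$ and no further. On four or more, no deterministic assignment rule for sorted tasks achieves a ratio below $\eta\approx1.3099$.

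Our bounds leave a gap of less than $0.024$ for $\gamma_4$ and of about $0.07$ for $\gamma_5$. The upper bounds rely on Lemma~\ref{lem:vol}, which restricts the speeds strongly only when $m$ is small. We leave open whether some semi-online algorithm beats LPT for every $m\ge3$.

\end{document}
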